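# Temporal Nesting and the Depth of State Space Models with Triangular Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSM) with diagonal gates recognise every star-free language by spending one layer on each level of nesting in a temporal formula. We study how much of this depth is necessary. We consider SSM of any fixed width that compute exactly over the reals, whose position-wise maps are definable in an o-minimal structure, and whose gates are simultaneously triangularisable within each layer. This includes diagonal, time-invariant and mixed SSM with the usual activations.

We prove that $s$ layers with input-dependent eigenvalues and $c$ layers with constant eigenvalues suffice for all pure-past formulas of temporal depth $k$ if and only if $2s+c\ge k$. The lower bound needs no complexity assumption and allows arbitrary positional encodings. The constructions use exact comparisons. In this setting, every additional layer yields new star-free languages in each of these classes.

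For one explicit formula of depth $k$ we determine the least number of layers. Without positional encodings it is $\lceil k/2\rceil$ for triangular, $\lceil (k+1)/2\rceil$ for diagonal, and $k$ for time-invariant gates. For non-negative diagonal gates in fixed precision with monotone rounding it is $k$.

## 1 Introduction

State space models process a sequence by a stack of linear recurrences, separated by position-wise non-linear maps. Alsmann, Noori and Lange (2026) translate pure-past linear temporal logic ($\mathrm{pLTL}_f$) and its extensions into such models, with a number of layers that follows the nesting depth of the formula. They close by asking about expressiveness hierarchies based on nesting depth, as they are known for transformers.

The answer decides what it means that SSM "recognise all star-free languages". If a few wide layers were always enough, the statement would apply to an architecture of fixed depth. Such a collapse is plausible. With unrestricted gates, one layer recognises any regular language. With diagonal gates, two layers recognise the standard examples that separate the depth levels of transformers (Section 6). With unbounded precision, a single coordinate can store the whole input, so no argument about memory can exclude a collapse.

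We show that there is no collapse, and we find the exact exchange rate between layers and nesting. The setting is exact arithmetic with o-minimal position-wise maps and triangularisable gates. A layer with constant eigenvalues is worth one level of temporal nesting. A layer with input-dependent eigenvalues is worth two. Neither width nor positional encodings improve this rate. In particular, for every $L$ there is a star-free language that no stack of $L$ Mamba blocks (Gu and Dao, 2024) recognises, even over the reals.

The proof does not look for two words that lead to the same state, since such words need not exist. It shows that if no definable test on the lower layers separates two sets of words, then a single lower state is compatible with both answers. Chaining these states reduces the next layer to a definable function of polynomials of bounded degree. An o-minimal version of the Minsky–Papert theorem shows that such a function cannot evaluate a further level.

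**Related Work.** Sarrof et al. (2024) obtain all star-free languages from cascades of flip-flops, and Petty et al. (2026) do the same for gated DeltaNet. In both constructions the depth grows with the language. Merrill et al. (2024) place log-precision diagonal and time-invariant SSM in $\mathrm{TC}^0$. This gives no practical route to a hierarchy on regular languages: if $\mathrm{TC}^0=\mathrm{NC}^1$, then by Barrington (1989) all of them have polynomial-size threshold circuits of one fixed depth.

The closest depth lower bounds assume bounded precision and concern other tasks. Shakerinava et al. (2026) characterise the groups tracked by $k$ complex diagonal layers in finite precision. Star-free languages contain no non-trivial groups. Zubić et al. (2026) show that $L$ layers of width $d$ and precision $p$ need $d^2p=\Omega(N/L^3)$ to compose $L+3$ functions on $N$ points. Heo et al. (2026) relate depth to towers of Lie algebra extensions. Wang et al. (2026) obtain a one-versus-two count for the height of event-order features in a different architecture. Kozachinskiy et al. (2026) use VC dimension for lower bounds on indexing tasks.

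Our hard inputs are encodings of the read-once formulas of Sipser (1983). Lemma 2 is a variant of the composition lemma of Chernikov and Hempel (2024), and we give a short direct proof of the case we need. In fixed precision, the unboundedness of depth can also be derived from results of Higgins (1995) and Margolis et al. (1998) on finite semigroups. Our contribution there is the exact value.

## 2 Fundamentals

**State Space Models.** We follow Alsmann et al. (2026). A layer has an initial state $h_0\in\mathbb R^d$ and maps inputs $x_1\cdots x_n$ to outputs $z_1\cdots z_n$ by
$$h_t=\mathit{gate}(x_t)\,h_{t-1}+\mathit{inc}(x_t),\qquad z_t=\phi(h_t,x_t).$$
An SSM is a stack of layers whose dimensions do not depend on $n$. On a non-empty word $\sigma_1\cdots\sigma_n$, the first layer receives $\mathit{emb}(\sigma_t)$. The word is accepted if $\mathit{out}(z_n)=1$, where $z_n$ is the last output of the last layer. With *positional encodings*, the first layer receives $\mathit{emb}(\sigma_t,\pi_t)$. Here $\pi_t$ is a real vector of fixed dimension that may depend on $t$ and $n$ in any way.

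A layer is *diagonal* if all its gates are diagonal with non-negative entries, and *time-invariant* if its gate is constant. An SSM is *mixed* if each layer is of one of these two kinds.

We call a layer *triangular* if there is an invertible complex matrix $Q$ such that $Q^{-1}\mathit{gate}(x)Q$ is upper triangular for every $x$. It has *constant spectrum* if the diagonal of this matrix does not depend on $x$. Otherwise it is *selective*. Every layer with commuting gates is triangular, which covers signed and complex diagonal gates. Time-invariant layers have constant spectrum.

**Definition 1.** An SSM is *triangular* if all its layers are. Its *capacity* is $2s+c$, where $s$ layers are selective and $c$ layers have constant spectrum.

**Arithmetics.** In *fixed precision*, all values lie in a finite subset of $\mathbb R$, and operations saturate and round monotonically. In *exact arithmetic* there is no rounding. This includes log-precision computations in which all values are represented exactly.

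An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definability always allows real parameters. An SSM is *tame* if it works in exact arithmetic and all its maps $\mathit{emb},\mathit{gate},\mathit{inc},\phi,\mathit{out}$ are definable in one such structure.

The real field with exponentiation is o-minimal (Wilkie, 1996). Tame SSM may therefore use products, division, comparisons, ReLU, sigmoid, softplus, SiLU and normalisation. They may not use the floor function or the unrestricted sine.

Definable sets are closed under Boolean operations and quantification. Beyond this we need one fact. Definable families have finite VC dimension (Laskowski, 1992; van den Dries, 1998, Chapter 5), which by the Sauer–Shelah lemma gives the following.

> **(VC)** Let $C$ be finite and $\omega:\mathbb R^a\times\mathbb R^b\to C$ definable. There is a $K$ such that for all $n\ge2$ and all $u_1,\dots,u_n\in\mathbb R^a$, the tuple $(\omega(u_1,v),\dots,\omega(u_n,v))$ takes at most $n^K$ values as $v$ varies.

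**Temporal Logic.** Formulas of $\mathrm{pLTL}_f$ are built from letters, Boolean connectives and three temporal operators.

- $\mathtt Y\alpha$ holds at $t$ if $t>1$ and $\alpha$ holds at $t-1$.
- $\alpha\,\mathtt S\,\beta$ holds at $t$ if $\beta$ holds at some $t'\le t$ and $\alpha$ holds throughout $(t',t]$.
- $\mathtt P\beta$ abbreviates $\mathtt{tt}\,\mathtt S\,\beta$.

The language $L(\varphi)$ consists of the words whose last position satisfies $\varphi$. These are exactly the star-free languages. The extension $\mathrm{pLTL}_f[\overleftarrow\#]$ adds comparisons $\sum_l a_l\overleftarrow\#\alpha_l\sim a$, where $\overleftarrow\#\alpha$ counts the positions so far that satisfy $\alpha$. The extension by $\mathtt{MOD}$ adds atoms for the residue of the position.

The *temporal depth* of a formula is the maximal nesting of temporal operators and counting comparisons. Unlike in the nesting depth of Alsmann et al., Boolean connectives are not counted, since position-wise maps evaluate them. We write $[\alpha]_t\in\{0,1\}$ for the truth value of $\alpha$ at $t$.

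**Register Formulas.** For $k\ge1$, let $\Sigma_k=\{o,r_1,w_1,\dots,r_k,w_k\}$ and
$$\chi_0=\mathtt{ff},\qquad \chi_j=(\neg r_j)\ \mathtt S\ (w_j\wedge\neg\chi_{j-1}).$$
Then $\chi_k$ has temporal depth $k$. We view $\chi_j$ as a one-bit register that is initially $0$. The letter $r_j$ clears it, and $w_j$ sets it provided that register $j-1$ holds $0$. The letter $o$ does nothing.

## 3 Results

**Triangular SSM.** Tame triangular SSM of capacity $k$ recognise all $\mathrm{pLTL}_f$ formulas of temporal depth $k$ (Theorem 1). No tame triangular SSM of smaller capacity recognises $L(\chi_k)$, with any positional encodings (Theorem 4). This pair of statements is our main result.

**Diagonal SSM.** For $\chi_k$, tame diagonal layers already achieve two levels each, once they have access to the position (Theorem 7). This makes the depth hierarchies of tame SSM strict at every level (Corollary 8). In fixed precision the factor two disappears, and one layer per temporal level is optimal (Theorem 9).

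| Gates | Arithmetic | Positional encodings | Least number of layers for $L(\chi_k)$ |
|---|---|---|---|
| triangular | exact, tame | with or without | $\lceil k/2\rceil$ |
| diagonal or mixed | exact, tame | with | $\lceil k/2\rceil$ |
| diagonal or mixed | exact, tame | without | $\lceil (k+1)/2\rceil$ |
| time-invariant | exact, tame | with or without | $k$ |
| diagonal | fixed precision | without | $k$ |

Some restriction on the gates is necessary, since one layer with arbitrary gates simulates any finite automaton. Some restriction on the position-wise maps is also necessary. One diagonal time-invariant layer can encode its input injectively, and an arbitrary output map could then decide any language.

## 4 Depth of Triangular SSM

We begin with the construction. It evaluates *since* by exponentially growing weights, as in the ODD-MAX-BIT function (Beigel, 1994), and *yesterday* by the encoding of Sarrof et al. (2024).

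**Theorem 1.** *Every $\mathrm{pLTL}_f$ formula of temporal depth at most $2s+c$ is recognised in exact arithmetic by an SSM with $s$ triangular layers and $c$ diagonal time-invariant layers, in any prescribed order. The SSM has semialgebraic position-wise maps and no positional encodings. For $s=0$ this also holds for $\mathrm{pLTL}_f[\overleftarrow\#]$.*

*Proof.* Suppose that the layer input $x_t$ lists the truth values at $t$ of all subformulas of depth at most $j$. For $j=0$ the embedding provides this. There are finitely many such inputs, so every function of them extends to a semialgebraic map.

*One level.* Each subformula of depth $j+1$ whose outermost operator is temporal or counting receives a coordinate
$$e_t=\lambda e_{t-1}+\varepsilon_t,\qquad e_0=0. \tag{1}$$

- For $\alpha\,\mathtt S\,\beta$, take $\lambda=\frac12$ and $\varepsilon_t=[\beta]_t-[\neg\alpha\wedge\neg\beta]_t$. Then $2^te_t=\sum_{i\le t}2^i\varepsilon_i$ has the sign of the last non-zero $\varepsilon_i$, and vanishes if there is none. So the formula holds iff $e_t>0$.
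- For $\mathtt Y\alpha$, take $\lambda=\frac14$ and $\varepsilon_t=[\alpha]_t$. Positions before $t-1$ contribute less than $\frac1{12}$. So the formula holds iff $e_t\in[\frac14,1)\cup[\frac54,\infty)$.
- For a counting comparison, take $\lambda=1$ and $\varepsilon_t=\sum_la_l[\alpha_l]_t$.

This layer is diagonal and time-invariant, and its output map obtains all truth values of depth at most $j+1$.

*Two levels.* We now store the temporal subformulas of depth $j+1$ in Boolean cells that are initially $0$.

- For $\alpha\,\mathtt S\,\beta$, use $b_t=[\alpha\wedge\neg\beta]_t\,b_{t-1}+[\beta]_t$.
- For $\mathtt Y\alpha$, use $b_t=b'_{t-1}$ and $b'_t=[\alpha]_t$.

Each vector $(b,1)$ or $(b,b',1)$ is updated by an upper triangular matrix that depends on $x_t$. Hence the Kronecker product $m_t$ of all these vectors satisfies $m_t=M(x_t)m_{t-1}$ with $M(x_t)$ upper triangular.

The entries of $m_t$ include all products of distinct cells $b_t$. For fixed $x_t$, every real function of the truth values of depth at most $j+1$ is therefore linear in $m_t$. In particular, the increments in (1) for the subformulas of depth $j+2$ form a vector $E(x_t)m_t$. Collect their constants $\lambda$ in a diagonal matrix $\Lambda$. Then
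$$\begin{pmatrix}e_t\\ m_t\end{pmatrix}=\begin{pmatrix}\Lambda&E(x_t)M(x_t)\\0&M(x_t)\end{pmatrix}\begin{pmatrix}e_{t-1}\\ m_{t-1}\end{pmatrix}$$
is a triangular layer whose state, together with $x_t$, yields all truth values of depth at most $j+2$. ∎

The lower bound needs two lemmas on definable functions. The first concerns a definable function of $q$ real messages, each of which ignores one of $q$ coordinates. It gives a colouring that such a function cannot avoid everywhere.

**Lemma 2.** *Let $C$ be finite, $q\ge1$, and $\omega:(\mathbb R^e)^q\to C$ definable. There are a product $I=I_1\times\dots\times I_q$ of finite non-empty sets and a colouring $\gamma:I\to C$ with the following property. If $f_1,\dots,f_q:I\to\mathbb R^e$ are any functions such that $f_l$ does not depend on the $l$-th coordinate, then $\omega(f_1(a),\dots,f_q(a))=\gamma(a)$ for some $a\in I$.*

*Proof.* We use induction on $q$, for all $C$, $e$ and $\omega$. For $q=1$ the function $f_1$ is constant, so we take $I_1=C$ and $\gamma=\mathrm{id}$.

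Let $q>1$. Write $\omega(u,v)$, where $u$ consists of the first $q-1$ arguments. Take $K$ from (VC) and choose $n\ge2$ with
$$n^K(|C|-1)^n<|C|^n.$$
Fix $u_1,\dots,u_n$. There are at most $n^K$ tuples $(\omega(u_m,v))_{m\le n}$, and each differs in every position from exactly $(|C|-1)^n$ elements of $C^n$. So some element of $C^n$ agrees with each of these tuples in at least one position. Let $\omega'(u_1,\dots,u_n)$ be the first such element in a fixed ordering of $C^n$.

After regrouping its arguments, $\omega'$ is a definable map $(\mathbb R^{en})^{q-1}\to C^n$. The induction hypothesis gives $I_1,\dots,I_{q-1}$ and a colouring $\gamma'$. Put $I_q=\{1,\dots,n\}$ and $\gamma(a,m)=\gamma'(a)_m$.

Now let $f_1,\dots,f_q$ be given. For $l<q$, the function $f'_l(a)=(f_l(a,m))_{m\le n}$ does not depend on $a_l$. Hence $\omega'(f'_1(a),\dots,f'_{q-1}(a))=\gamma'(a)$ for some $a$. The vector $v=f_q(a,m)$ does not depend on $m$. By the definition of $\omega'$, there is an $m$ with
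$$\omega(f_1(a,m),\dots,f_{q-1}(a,m),v)=\gamma'(a)_m=\gamma(a,m).\qquad∎$$

For a matrix $x\in\{0,1\}^{N\times q}$, let $H(x)=1$ if some row of $x$ is zero, and $H(x)=0$ otherwise. Minsky and Papert (1969) showed that $H$ is not sign-represented by polynomials of bounded degree. The next lemma allows any definable readout in place of the sign.

**Lemma 3.** *For every definable $D\subseteq(\mathbb R^e)^q$ there is an $N\ge1$ for which no functions $F_1,\dots,F_q:\{0,1\}^{N\times q}\to\mathbb R^e$ satisfy both of the following.*

1. *$F_l$ does not depend on column $l$, for each $l$.*
2. *$(F_1(x),\dots,F_q(x))\in D$ iff $H(x)=1$, for all $x$.*

*Proof.* Apply Lemma 2 to the function $\omega$ that is $0$ on $D$ and $1$ elsewhere. For $a\in I$ define a matrix $x(a)$ as follows. It has one row of ones. For each $b\in\gamma^{-1}(1)$ it has a further row, whose $l$-th entry is $0$ iff $a_l=b_l$. Let $N$ be the number of rows.

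Then $H(x(a))=\gamma(a)$, and $a_l$ affects only column $l$. If condition 1 holds, Lemma 2 applies to $f_l(a)=F_l(x(a))$. It gives an $a$ at which $\omega$ equals $H(x(a))$. Condition 2 says that $\omega$ always equals $1-H(x(a))$. ∎

**Theorem 4.** *No tame triangular SSM of capacity less than $k$ recognises $L(\chi_k)$. This holds with arbitrary positional encodings. It also holds if causal convolutions of fixed width are inserted anywhere and not counted in the capacity.*

*Proof sketch.* The full proof is in Appendix A.1. Call a stack of layers $j$-blind if no definable test on its state evaluates all encoded formulas of depth $j$. The empty stack is $1$-blind.

We add a layer in two stages: first the running product of its eigenvalues, then its full state. Each stage turns $j$-blindness into $(j+1)$-blindness. To see this, fill the entries of a matrix $x$ with formulas of depth $j$. Blindness lets us replace each entry by one of two affine maps, with the same lower state for both values. In the first stage these maps commute. In the second they have equal diagonals, so their composition is a polynomial of bounded degree in $x$. In both cases Lemma 3 shows that $H(x)$ cannot be read off. For a layer with constant spectrum, the first stage carries no information and costs no level. ∎

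We note two consequences. The first is a statement about the logic alone.

**Corollary 5.** *No formula of $\mathrm{pLTL}_f[\overleftarrow\#,\mathtt{MOD}]$ of temporal depth less than $k$ defines $L(\chi_k)$.*

*Proof.* Supply the modular predicates as positional encodings. The construction of Theorem 1 would then recognise $L(\chi_k)$ with $k-1$ time-invariant layers, contradicting Theorem 4. ∎

The second concerns bracketed expressions in the style of ListOps (Nangia and Bowman, 2018), over the tokens `[MAX`, `[MIN`, `]`, `0` and `1`. Its proof is also in Appendix A.1.

**Corollary 6.** *A tame triangular SSM that evaluates all such expressions of nesting depth $k$, with any number of arguments per operator, has capacity at least $k$.*

## 5 Depth of Diagonal SSM

The proof of Theorem 4 treats the running product of the gates as a layer of its own. This is not a loss in the analysis. A diagonal layer can keep one register in that product and use it to control the next.

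**Theorem 7.** *The least number of layers of a tame diagonal SSM recognising $L(\chi_k)$ is $\lceil k/2\rceil$ with positional encodings and $\lceil(k+1)/2\rceil$ without them. The same holds for tame mixed SSM.*

*Proof.* The first lower bound follows from Theorem 4. The second is proved in Appendix A.2.

For the upper bounds, let $\pi_t=2^{3^t}$. We construct one diagonal layer that computes $[\chi_{j+1}]_t$ from $\sigma_t$, $\pi_t$ and $[\chi_{j-1}]_t$, and passes $\sigma_t$ and $\pi_t$ on. Put
$$\varepsilon_t=[r_j]_t-[w_j\wedge\neg\chi_{j-1}]_t,\qquad S_t=1+\sum_{i\le t}\varepsilon_i3^i .$$
Let $\tau(t)$ be the last $i\le t$ with $\varepsilon_i\ne0$, or $0$ if there is none. Since $\sum_{i=0}^{\tau-1}3^i=(3^\tau-1)/2$, we have
$$S_t<0\ \text{ if }\chi_j\text{ holds at }t,\qquad S_t\ge\tfrac12\big(3^{\tau(t)}+1\big)\ge\tau(t)+1\ \text{ otherwise.}\tag{2}$$

Let $a_t=\pi_t^{-\varepsilon_t}$. Let $g_t$ be $0$ on $r_{j+1}$, be $2$ on $w_{j+1}$, and be $1$ on other letters. The layer has three coordinates:
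$$\begin{aligned}
p_t&=a_t\,p_{t-1}, & p_0&=\tfrac12,\\
m_t&=g_t\,m_{t-1}+[r_{j+1}]_t, & m_0&=1,\\
v_t&=a_tg_t\,v_{t-1}+[w_{j+1}]_t, & v_0&=0.
\end{aligned}$$
Let $t_1<\dots<t_N\le t$ be the positions of $w_{j+1}$ after the last $r_{j+1}$, or from the start if there is none. Then $p_t=2^{-S_t}$, $m_t=2^N$, and
$$\frac{v_t}{p_tm_t}=\sum_{l=1}^N2^{S_{t_l}-l}.$$

If $\chi_{j+1}$ fails at $t$, then $\chi_j$ holds at every $t_l$. By (2) the sum is less than $1$.

If $\chi_{j+1}$ holds at $t$, let $l$ be least such that $\chi_j$ fails at $t_l$. Then $\chi_j$ fails at every position from $\tau(t_l)$ to $t_l$. So $t_1,\dots,t_{l-1}$ lie before $\tau(t_l)$, which gives $l\le\tau(t_l)+1$. By (2) the $l$-th term is at least $1$.

Thus $\chi_{j+1}$ holds iff $v_t\ge p_tm_t$. Stacking these layers, with one single-level layer from Theorem 1 if $k$ is odd, gives $\lceil k/2\rceil$ layers.

Without positional encodings, let the first layer compute $\chi_1$ as in Theorem 1. A further coordinate with gate $3$ holds $3^t$, and the output map produces $\pi_t$ by exponentiation. The remaining levels take $\lceil(k-1)/2\rceil$ layers. ∎

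**Corollary 8.** *Consider tame SSM of any one of the following classes: diagonal time-invariant, time-invariant, diagonal, mixed, triangular. For every $L$, some star-free language is recognised with $L+1$ layers and no positional encodings, but not with $L$ layers and any positional encodings.*

*Proof.* For the first two classes take $\chi_{L+1}$ and use Theorems 1 and 4. For the others take $\chi_{2L+1}$ and use Theorems 7 and 4. ∎

The construction in Theorem 7 relies on very large and very small numbers. In fixed precision it has no substitute.

**Theorem 9.** *The least number of layers of a fixed-precision diagonal SSM without positional encodings that recognises $L(\chi_k)$ is $k$. The lower bound holds for every width, every finite number format, and arbitrary position-wise maps.*

*Proof.* For the upper bound, layer $j$ keeps $\chi_j$ in a Boolean cell as in the proof of Theorem 1.

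For the lower bound, let words act on the finite set of joint states of all layers. Once the starting state of the lower layers is fixed, a word acts on each coordinate of the next layer by a monotone map. This implies:

> $(\ast)$ If a power $u^m$ with $m\ge1$ fixes a state, then $u$ fixes it.

Indeed, $u$ fixes the lower part by induction on the layers, and a periodic point of a monotone map on a chain is a fixed point.

We claim that for every SSM with $j-1$ layers, where $j\le k$, there are words $u_0,u_1$ over $\{r_1,w_1,\dots,r_j,w_j\}$ such that

- $u_0$ and $u_1$ act identically on its states, and
- register $j$ holds $b$ after every word that ends in $u_b$.

For $j=k$ this proves the theorem, since $u_0o$ and $u_1o$ receive the same output. An SSM with fewer layers can be padded with idle ones.

For $j=1$ take $u_0=r_1$ and $u_1=w_1$. Now consider an SSM with $j<k$ layers, and take $u_0,u_1$ for its lower $j-1$ layers. Among the non-empty concatenations of $u_0$ and $u_1$, choose a word $e$ whose image $P$ on the full state set is smallest. The word $u_be$ maps $P$ into $P$, and it maps onto $P$ by minimality. By $(\ast)$ it fixes $P$ pointwise.

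Put $v_b=u_b\,r_{j+1}w_{j+1}\,e$. This word leaves $1-b$ in register $j+1$. Consider the graph on states whose edges are given by $v_0$ and $v_1$, and let $X$ be a strongly connected component that no edge leaves. Every state of $X$ has an incoming edge, so $X\subseteq P$. The words $v_0$ and $v_1$ act identically on the lower layers. By $(\ast)$, all states of $X$ therefore have the same lower part $y$. Let $y'$ be the lower state that both $u_0$ and $u_1$ reach from $y$.

Fix a coordinate of the top layer. Let $U_b$ be the monotone map that $u_b$ applies to it from $y$. Let $E$ and $G$ be the monotone maps that $e$ and $r_{j+1}w_{j+1}e$ apply to it from $y'$. If $h<h'$ are values of this coordinate in $X$, then for all bits $b,b'$,
$$E(U_b(h))=h<h'=E(U_{b'}(h')).$$
Hence $U_b(h)<U_{b'}(h')$, and so
$$G(U_b(h))\le G(U_{b'}(h')).\tag{3}$$

Suppose that the coordinate is not constant on $X$, and let $h$ be its least value. By strong connectivity, some edge leads from $h$ to a larger value, and some edge leads from a larger value $h'$ to $h$. This contradicts (3). So $X$ is a single state, fixed by $v_0$ and $v_1$.

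By treating the finitely many states one after another, we find a concatenation $v$ of $v_0$ and $v_1$ that sends every state into such a component. The words $vv_1$ and $vv_0$ then act identically, and they leave $0$ and $1$ in register $j+1$. ∎

## 6 Comparison to Depth Hierarchies for Transformers

The hierarchy for masked hard-attention transformers of Yang et al. (2024) rests on languages of Etessami and Wilke (2000). These require $k$ occurrences of $a$ with no $b$ in between. Two diagonal layers recognise each of them. The first counts the letters $a$ since the last $b$, and the second records whether the count has reached $k$.

The hierarchy for C-RASP of Yang et al. (2025) uses words made of $k$ alternating blocks of $a$ and $b$. Two diagonal time-invariant layers suffice here. The first detects a change of letter, and the second counts the changes.

Neither family therefore separates the depth levels of SSM. The register formulas do, because each level is cleared and reused arbitrarily often under the control of the level below.

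Theorem 4 applies directly to causal linear attention. Such a layer accumulates outer products of keys and values, so it is a time-invariant layer with the identity as its gate. With tame feature maps of fixed dimension, it needs at least $k$ layers for $L(\chi_k)$. A Mamba block consists of a short convolution, one selective diagonal recurrence and tame position-wise maps. In exact arithmetic, at least $\lceil k/2\rceil$ blocks are needed.

## 7 Outlook

For tame triangular SSM, the capacity $2s+c$ is exactly the temporal depth up to which all of $\mathrm{pLTL}_f$ can be recognised. Several questions remain open.

Our two-level diagonal construction is specific to the register formulas. We do not know whether some other formula of depth $k$ forces $k$ diagonal layers in exact arithmetic. Our constructions for the exact setting also use discontinuous comparisons. If only ReLU networks are allowed, the number of diagonal layers for $\chi_k$ lies between $\lceil k/2\rceil$ and $k$, and we have not determined it.

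Theorem 4 gives no useful bound on the length at which a shallow model first fails. It does not cover a width that grows with the length, or rounding at a growing precision. Finally, gates made of blocks of bounded size lie between triangular and arbitrary gates. It would be interesting to know whether the block size alone bounds the number of levels that such a layer is worth.

## A Appendix

### A.1 Proofs of Section 4

We fix the o-minimal structure and identify $\mathbb C$ with $\mathbb R^2$.

**Lists.** A *$1$-list* is a non-empty word over $\{o,w_1\}$. Its value is $1$ iff it contains $w_1$. A *$(j+1)$-list* is a non-empty concatenation of words $r_j\,u\,w_{j+1}$, where each $u$ is a $j$-list. Its value is $1$ iff one of these $u$ has value $0$. We write $\mathrm{val}(u)$ for the value.

A concatenation of $j$-lists is a $j$-list, and its value is the disjunction of their values. By induction on $j$, reading a $j$-list $u$ replaces register $j$ by its disjunction with $\mathrm{val}(u)$ and leaves higher registers unchanged. So for every $k$-list $u$,
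$$uo\in L(\chi_k)\iff\mathrm{val}(u)=1.\tag{4}$$

**Systems.** A *system* $T$ has a state space $\mathbb R^m$ and, for each letter $\sigma$, a definable transition map $(y,\pi)\mapsto T_\sigma(y,\pi)$, where $\pi$ is a positional encoding. For a word $u$ and a sequence $\bar\pi$ of $|u|$ encodings, $T_u^{\bar\pi}(y)$ denotes the state reached from $y$. For fixed $u$ it is a definable function of $(y,\bar\pi)$.

A *test* for $T$ is a definable family $(X_z)_z$ of sets of states, where $z$ ranges over a real vector space of finite dimension.

**Definition 2.** Let $W$ be a finite set of words of equal length, each with a value in $\{0,1\}$. We say that $W$ *defeats* the test $X$ if there are no $y$, $\bar\pi$ and $z$ such that
$$T_u^{\bar\pi}(y)\in X_z\iff\mathrm{val}(u)=1\qquad\text{for all }u\in W.$$
The system $T$ is *$j$-blind* if every test is defeated by some set of $j$-lists.

The system with a single state is $1$-blind, since $\{o,w_1\}$ defeats every test.

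**Lemma 10.** *Let $T$ be $j$-blind and let $\alpha,\beta$ be words. Every test is defeated by a set $\alpha W\beta$, where $W$ is a set of $j$-lists and $\alpha u\beta$ is given the value of $u$.*

*Proof.* The sets $\{y:T_\beta^{\bar\pi}(y)\in X_z\}$ form a test with parameter $(z,\bar\pi)$. Let $W$ defeat it. The prefix $\alpha$ only changes the starting state, which is arbitrary in Definition 2. ∎

A *triangular extension* $T'$ of $T$ has states $(y,h)$ with $h\in\mathbb C^d$, $d\ge1$, and transitions
$$(y,h)\mapsto\big(T_\sigma(y,\pi),\ A_\sigma(y,\pi)\,h+b_\sigma(y,\pi)\big).$$
Here $A_\sigma$ and $b_\sigma$ are definable, and $A_\sigma$ is upper triangular. The associated *spectral extension* $T^\Delta$ has transitions
$$(y,h)\mapsto\big(T_\sigma(y,\pi),\ \mathrm{diag}(A_\sigma(y,\pi))\odot h\big),$$
where $\mathrm{diag}$ is the vector of diagonal entries and $\odot$ is the coordinatewise product.

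**Lemma 11.** *Let $T'$ be a triangular extension of $T$.*

- *(a) If $T$ is $j$-blind, then $T^\Delta$ is $(j+1)$-blind.*
- *(b) If $T^\Delta$ is $j$-blind, then $T'$ is $(j+1)$-blind.*
- *(c) If $T$ is $j$-blind and $\mathrm{diag}(A_\sigma(y,\pi))$ is independent of $\sigma$, $y$ and $\pi$, then $T^\Delta$ is $j$-blind.*

*Proof.* For (c), view a test for $T^\Delta$ as a test for $T$ with parameter $(h,z)$, and let $W$ defeat it. All words of $W$ have the same length, so from a given start they lead to the same $h$. Hence $W$ also defeats the original test.

We prove (a) and (b) together, with the following notation.

| | (a) | (b) |
|---|---|---|
| system $V$, assumed $j$-blind | $T$ | $T^\Delta$ |
| system $U$, to be shown $(j+1)$-blind | $T^\Delta$ | $T'$ |
| set $\mathcal G$ of maps on $\mathbb C^d$ | maps $h\mapsto p\odot h$ | affine maps with upper triangular linear part |
| $\mathrm{view}(y,g)$, a state of $V$ | $y$ | $y$ together with the diagonal of the linear part of $g$ |
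| number $q$ and operation $*$ | $2$ and $\odot$ | $d+1$ and $+$ |

The set $\mathcal G$ is a definable family and is closed under composition. Diagonals of upper triangular matrices multiply coordinatewise. So for all $y$, $u$ and $\bar\pi$ there is a $g\in\mathcal G$ such that, with $y'=T_u^{\bar\pi}(y)$,
$$U_u^{\bar\pi}(y,h)=(y',g(h))\ \text{ for all }h,\qquad V_u^{\bar\pi}(\mathrm{view}(y,\mathrm{id}))=\mathrm{view}(y',g).\tag{5}$$

*Step 1: a composition of pairs cannot compute $H$.* Let $X$ be a test for $U$. Apply Lemma 3 to
$$D=\big\{\big((y_l,z_l,v_l)\big)_{l\le q}\ :\ (y_1,\,v_1*\dots*v_q)\in X_{z_1}\big\}$$
to obtain $N$. Put $M=Nq$, and read $x\in\{0,1\}^M$ row by row as an $N\times q$ matrix.

Call a pair $g^0,g^1\in\mathcal G$ *matched* if $\mathrm{view}(y,g^0)=\mathrm{view}(y,g^1)$. This does not depend on $y$. It is no condition in case (a), and it means equal diagonals in case (b). We claim that there are no $y,z,h$ and matched pairs $(g_i^0,g_i^1)_{i\le M}$ with
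$$\big(y,\ g_M^{x_M}\circ\dots\circ g_1^{x_1}(h)\big)\in X_z\iff H(x)=1\qquad\text{for all }x.\tag{6}$$
By the choice of $N$, it suffices to write the composition applied to $h$ as $v_1(x)*\dots*v_q(x)$, where $v_l$ does not depend on column $l$. The functions $F_l(x)=(y,z,v_l(x))$ then contradict Lemma 3.

In case (a), let $v_1$ be $h$ times the multipliers from column $2$. Let $v_2$ be the product of the multipliers from column $1$.

In case (b), write the affine maps as upper triangular matrices of size $d+1$. Then $g_i^{x_i}=g_i^0+x_iE_i$ with $E_i$ strictly upper triangular. A product of upper triangular matrices of this size vanishes if more than $d$ of its factors are strictly upper triangular. So the composition is a polynomial of degree at most $d$ in $x$. Each monomial avoids one of the $q=d+1$ columns. Let $v_l$ collect the monomials whose first avoided column is $l$. This proves the claim.

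*Step 2: choosing the words, from right to left.* For $1\le i\le M$, let $\alpha_i=r_j$ if entry $i$ begins a row, and let $\beta_i=w_{j+1}$ if it ends a row. Otherwise these words are empty. We choose sets $W_M,\dots,W_1$, where $W_i$ consists of words $\alpha_iu\beta_i$ of equal length. Here $u$ is a $j$-list, whose value the word inherits. Then $W=W_1\cdots W_M$ is a set of $(j+1)$-lists of equal length, and
$$\mathrm{val}(u_1\cdots u_M)=H(\mathrm{val}(u_1),\dots,\mathrm{val}(u_M))\qquad(u_i\in W_i).$$

Suppose that $W_{i+1},\dots,W_M$ have been chosen, where $0\le i\le M$. Let $\zeta=(z,\bar\pi)$ consist of a parameter of $X$ and of encodings for the positions that these sets occupy. For $x\in\{0,1\}^i$, call a state $(y,h)$ of $U$ *$x$-correct for $\zeta$* if
$$U^{\bar\pi}_{u_{i+1}\cdots u_M}(y,h)\in X_z\iff H\big(x,\mathrm{val}(u_{i+1}),\dots,\mathrm{val}(u_M)\big)=1$$
for all $u_{i+1}\in W_{i+1},\dots,u_M\in W_M$. This is a finite conjunction of definable conditions on $(y,h,\zeta)$.

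Let $i\ge1$. For a bit $b$ and a tuple $\eta=(h_x)_{x\in\{0,1\}^{i-1}}$ of vectors in $\mathbb C^d$, put
$$B^b_{\eta,\zeta}=\big\{\mathrm{view}(y,g)\ :\ y\in\mathbb R^m,\ g\in\mathcal G,\ (y,g(h_x))\text{ is }xb\text{-correct for }\zeta\text{ for all }x\in\{0,1\}^{i-1}\big\}.$$
The family $B^1$ is a test for $V$ with parameter $(\eta,\zeta)$. Its definition involves only the sets already chosen. By Lemma 10 we can choose $W_i$ to defeat it.

*Step 3: extracting the pairs, from left to right.* Suppose that $W$ does not defeat $X$. Fix a starting state $(y_0,h_\epsilon)$, encodings and a parameter $z$ that witness this. They determine $\zeta$ for every $i$, so we omit $\zeta$ from now on.

We construct states $y_i$ and vectors $h_x$ such that $(y_i,h_x)$ is $x$-correct for all $x\in\{0,1\}^i$. For $i=0$ this is our assumption.

Let $y_{i-1}$ and $\eta=(h_x)_{x\in\{0,1\}^{i-1}}$ be given, and let $u\in W_i$. Take $y'$ and $g$ from (5) for $y_{i-1}$, $u$ and the encodings of the positions of $W_i$. Each $(y_{i-1},h_x)$ is $x$-correct, so each $(y',g(h_x))$ is $x\,\mathrm{val}(u)$-correct. By (5), reading $u$ takes $V$ from $\mathrm{view}(y_{i-1},\mathrm{id})$ into $B^{\mathrm{val}(u)}_\eta$.

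If $B^0_\eta$ and $B^1_\eta$ were disjoint, membership in $B^1_\eta$ would give the value of every $u\in W_i$. This contradicts the choice of $W_i$, so the two sets intersect. A view determines its component $y$. We therefore obtain one state $y_i$ and a matched pair $g_i^0,g_i^1$ such that $(y_i,g_i^b(h_x))$ is $xb$-correct for all $x$ and $b$. These need not be produced by any word. Put $h_{xb}=g_i^b(h_x)$.

For $i=M$, correctness says that $(y_M,h_x)\in X_z$ iff $H(x)=1$. This is (6), which Step 1 excludes. So $W$ defeats $X$. ∎

**Proof of Theorem 4.** By adding idle time-invariant layers, we may assume that the capacity is $k-1$. In each layer, replace the state $h$ by $\tilde h=Q^{-1}h\in\mathbb C^d$ and let the output map read $\mathrm{Re}(Q\tilde h)$. The outputs are unchanged, all maps remain definable, and the gates are now upper triangular.

The input of layer $\ell$ at position $t$ is a definable function of $\sigma_t$, $\pi_t$ and the states of the lower layers at $t-1$. So the first $\ell$ layers form a triangular extension of the system formed by the first $\ell-1$ layers.

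The empty stack is $1$-blind. By Lemma 11(a) and (b), a selective layer turns $j$-blindness into $(j+2)$-blindness. By Lemma 11(c) and (b), a layer with constant spectrum turns it into $(j+1)$-blindness.

A convolution extends a $j$-blind system $T$ by a window of recent outputs. Let $\beta$ be a $j$-list of value $0$ that is at least as long as the window. The extended state after $u\beta$ is a definable function of the state of $T$ after $u$ and of the encodings along $\beta$. So every test for the extension pulls back to a test for $T$. If $W$ defeats the latter, then the set $W\beta$ of $j$-lists defeats the former. Hence the extension is still $j$-blind.

The whole SSM is therefore $k$-blind. Acceptance after one further letter $o$ is a test on its state, with the last encoding as parameter. Let a set $W$ of $k$-lists defeat this test. The words $uo$ with $u\in W$ have equal length and so receive the same encodings. By (4), the SSM errs on one of them. ∎

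**Proof of Corollary 6.** Translate letters into tokens as follows.

- $o$ becomes `0`, and $w_1$ becomes `1`.
- $w_j$ becomes `]` for $j\ge2$.
- $r_j$ becomes `[MAX` for odd $j$ and `[MIN` for even $j$.

By induction on $j$, for every $j$-list $u$ the word $r_j\,u\,w_{j+1}$ becomes an expression of depth $j$. Its value is $\mathrm{val}(u)$ for odd $j$ and $1-\mathrm{val}(u)$ for even $j$.

Suppose that an SSM of capacity less than $k$ evaluates all expressions of depth $k$. Compose its embedding with this translation and pad it as above. The resulting system is $k$-blind. Yet, started in the state after $r_k$, it determines $\mathrm{val}(u)$ for every $k$-list $u$, by acceptance or rejection after the letter $w_{k+1}$. This is a contradiction. ∎

### A.2 Proofs of Section 5

**Lower bound of Theorem 7 without positional encodings.** We show that the first layer of a tame mixed SSM without positional encodings is $2$-blind. For a time-invariant layer this follows from Lemma 11(c) and (b). So let the layer be diagonal.

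Put $\langle0\rangle=o$ and $\langle1\rangle=w_1$, and define
$$\mathrm{left}(b)=r_1w_1\langle1-b\rangle w_2\,r_1\langle b\rangle,\qquad \mathrm{right}(b)=\langle b\rangle w_2\,r_1w_1\langle1-b\rangle w_2 .$$
The word $\mathrm{left}(b)\,\mathrm{right}(b')$ is a $2$-list, and its value is $1$ iff $b=b'=0$. For $x\in\{0,1\}^{N\times2}$, concatenate these words over the rows of $x$. This gives $2$-lists $u_x$ of equal length with $\mathrm{val}(u_x)=H(x)$.

The words $\mathrm{left}(0)$ and $\mathrm{left}(1)$ are permutations of each other, and so are $\mathrm{right}(0)$ and $\mathrm{right}(1)$. The gates commute and depend only on the letter. So in each of these pairs, the two words act by affine maps with the same linear part.

From any starting state, the state after $u_x$ is therefore an affine function of $x$. It has the form $v_1(x)+v_2(x)$, where $v_l$ does not depend on column $l$. Given a test $X$, choose $N$ by Lemma 3 for
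$$D=\{((z_1,v_1),(z_2,v_2)):v_1+v_2\in X_{z_1}\}.$$
Then the words $u_x$ defeat $X$, so the first layer is $2$-blind.

By Lemma 11, each further layer raises the index by at most two. A tame mixed SSM with $L\ge1$ layers and $2L\le k$ is thus $k$-blind after padding with idle layers. As in the proof of Theorem 4, it does not recognise $L(\chi_k)$. The case $L=0$ is covered by Theorem 4 itself. Hence $L\ge\lceil(k+1)/2\rceil$. ∎
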